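\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newlist{parts}{enumerate}{1}
\setlist[parts]{label=\textup{(\roman*)},itemsep=1pt}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
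\newcommand{\cH}{\mathcal H}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lam}{\underline\lambda}
\newcommand{\PL}{\textsc{panoc}-lite}

\title{PANOC-lite at the Krylov rate: optimal superlinear convergence\\ with an arbitrary convex nonsmooth term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PANOC-lite, a linesearch method of Bodard, Pas, Themelis and Patrinos for minimizing $f+g$ with $f$ smooth and $g$ convex, converges superlinearly if its limit is a strong minimizer, the proximal mapping is strictly differentiable, and the directions satisfy a Dennis--Mor\'e condition. We construct directions, from gradients and plain proximal steps, that need none of these three hypotheses. Under a Polyak--\L{}ojasiewicz inequality and H\"older continuity of $\nabla^2f$, the iterates converge Q-superlinearly and eventually use two gradients per iteration. The rate is explicit and dimension-free: after $k$ iterations, the error is governed by the product of the $k$ largest singular values of the initial Hessian error, as for Krylov methods on linear equations. A lower bound shows that the number of calls to $f$ is optimal up to a factor of two for polynomially or exponentially decaying spectra. For polynomial decay, a variant attains the optimal leading constant.
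\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivation}

Let $\cH$ be a real Hilbert space, for instance $\R^n$. This paper is about the possibly nonconvex problem
\begin{equation}\tag{P}\label{eq:P}
\minimize_{x\in\cH}\quad\varphi(x)\coloneqq f(x)+g(x)
\end{equation}
under the following standing requirements.

\begin{assumption}\label{ass:basic}
The data of \eqref{eq:P} satisfy:
\begin{parts}
\item $f:\cH\to\R$ has an $L_f$-Lipschitz gradient;
\item $g:\cH\to\R\cup\{+\infty\}$ is convex, proper and lower semicontinuous;
\item $\inf\varphi>-\infty$.
\end{parts}
\end{assumption}

The methods \textsc{panoc} \cite{panoc} and \textsc{ZeroFPR} \cite{zerofpr} combine Newton-type directions with the proximal-gradient (PG) mapping
\[
T_\gamma(x)\coloneqq\prox_{\gamma g}(x-\gamma\nabla f(x)).
\]
Since gradients usually dominate the cost, Bodard, Pas, Themelis and Patrinos \cite{lite} designed \PL, which needs only two per iteration. Their main result \cite[Thms.~10 and 13]{lite} gives Q-superlinear convergence in $\R^n$ for $\gamma<1/L_f$ and locally Lipschitz $\nabla^2f$, provided that
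\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the iterates converge to a strong local minimizer;
\item $g$ is strictly twice epi-differentiable there, with generalized quadratic second epi-derivative;
\item the directions satisfy a Dennis--Mor\'e condition.
\end{enumerate}
Condition (a) excludes nonisolated solutions. For box constraints and $\ell_1$ penalties, (b) amounts to strict complementarity. Condition (c) is assumed rather than proved, and the conclusion does not say how fast the convergence is.

Other methods relax some of these conditions. Proximal quasi-Newton methods \cite{lss} and normal-map methods \cite{om,zom} avoid strict complementarity by approximating only $\nabla^2f$, and nonisolated solutions are treated in \cite{bella,lw}. Explicit rates are also known. For strongly convex problems, classical updates give errors $(C/k)^{k/2}$ with $C$ growing with $n$ \cite{rn,wfo1}. In the smooth case, Jiang, Jin and Mokhtari \cite{jjm} obtain the global rate $(C/k)^{k/4}$, where $C$ involves the Frobenius norm of the initial Hessian error. Closest to our setting, Wang, Fadili and Ochs \cite[Thm.~4.2]{wfo2} prove the rate $(C/k)^{k/4}$ for composite problems with Kurdyka--\L{}ojasiewicz exponent $1/2$; they also allow nonconvex $g$, and their $C$ grows with $n$. Faster dimension-dependent rates have been obtained with access to the Hessian \cite{greedy,pairs}.

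Much more is true for linear equations. If the operator differs from the identity by a compact operator with singular values $s_1\ge s_2\ge\cdots$, then Krylov methods converge superlinearly \cite{winther}, with error at most $C^ks_1\cdots s_k$ \cite{moret}. We ask whether this rate survives when the problem is nonlinear, nonconvex, nonsmooth and degenerate.

\subsection{Contributions}

We show that it does, by supplying \PL{} with suitable directions.

First, we prove Q-superlinear convergence for every convex $g$ and every $\gamma\in(0,2/L_f)$ (Theorem~\ref{thm:main}). Conditions (b) and (c) are dropped, and (a) is replaced by a Polyak--\L{}ojasiewicz inequality around a cluster point. Our hypotheses on the problem follow from those of \cite{lite} (Proposition~\ref{prop:weaker}).

Second, the same theorem gives a nonasymptotic rate. If the hypotheses hold globally with Polyak--\L{}ojasiewicz constant $\mu$, it reads
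\begin{equation}\label{eq:headline}
\sqrt{\frac{\varphi(\hat x^{N+k})-\varphi_\star}{\varphi(\hat x^0)-\varphi_\star}}
\le\Gamma(a_k)\prod_{j=1}^k\frac{880\,a_j}{\mu}
\qquad\text{for all }k\ge1.
\end{equation}
Here $(a_j)$ is any positive nonincreasing majorant of the singular values of $\nabla^2f(x^\star)-B_0$, the operator $B_0$ is the initial Hessian model, $N=\lceil\log_2\frac{11}{\gamma\mu}\rceil$, and $\log\Gamma(\theta)=O(\log^2\frac1\theta)$ as $\theta\to0$. No constant depends on the dimension, and the algorithm knows neither $\mu$ nor $(a_j)$.

Third, we prove a matching lower bound (Theorem~\ref{thm:lower}). For singular values of order $j^{-\kappa}$, a variant reaches accuracy $\epsilon$ with
\begin{equation}\label{eq:complexity}
(1+o(1))\,\frac{\log(1/\epsilon)}{\kappa\log\log(1/\epsilon)}
\end{equation}
calls to $(f,\nabla f)$ (Theorem~\ref{thm:lazy}). No deterministic method has a smaller leading constant in the worst case.

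These results concern our particular directions, not all Dennis--Mor\'e directions. They save calls to $f$ at the cost of storing a low-rank model and of logarithmically many proximal steps per iteration (Remark~\ref{rem:cost}).

\subsection{Notation}

We write $\prox_{\gamma g}(x)$ for the minimizer of $g+\frac1{2\gamma}\norm{\cdot-x}^2$, and $\partial\varphi\coloneqq\nabla f+\partial g$. Limits and cluster points refer to the norm topology. The operator $x\mapsto\ip vxu$ is written $uv^\top$. The singular values of a compact operator $E$ are $s_1(E)\ge s_2(E)\ge\cdots$, padded with zeros in finite dimensions. We set $\pi_m(E)\coloneqq s_1(E)\cdots s_m(E)$ and $\pi_0(E)\coloneqq1$. The square root of the Gram determinant of $x_1,\dots,x_m$ is $\vol(x_1,\dots,x_m)$. The letter $C$ denotes constants independent of $k$.

\section{A volume potential for Hessian models}

\subsection{Background and preliminaries}

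Fix $\gamma\in(0,2/L_f)$ and $0<\sigma<\bar\sigma\coloneqq\gamma(2-\gamma L_f)/2$, and note that $\bar\sigma\le\gamma$. At an iterate $\hat x^k$, \PL{} forms $\bar x^k=\hat x^k-\gamma\nabla f(\hat x^k)$ and $r_k=\norm{\hat x^k-T_\gamma(\hat x^k)}/\gamma$. Given a direction $\bar d^k$, it sets $\hat x^{k+1}=\prox_{\gamma g}(\bar x^k+\tau_k\bar d^k)$, where $\tau_k$ is reduced from $1$ until
\begin{equation}\label{eq:ls}
\varphi(\hat x^{k+1})\le\varphi(\hat x^k)-\sigma r_k^2.
\end{equation}
Any point $z$ with a known subgradient $\xi\in\partial g(z)$ can be proposed in this way, because $z=\prox_{\gamma g}(z+\gamma\xi)$.

Besides the residual, we use a larger quantity that measures the decrease of a PG step without evaluating $f$.

\begin{lemma}[Predicted decrease]\label{lem:pg}
Let $x\in\dom g$, $y=T_\gamma(x)$ and $r=\norm{x-y}/\gamma$. The equation
\begin{equation}\label{eq:rbar}
\bar\sigma\bar r^2=g(x)-g(y)-\ip{\nabla f(x)}{y-x}-\tfrac{L_f}2\norm{y-x}^2
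\end{equation}
defines a number $\bar r\ge r$. Moreover,
\[
\bar\sigma\bar r^2\le\varphi(x)-\varphi(y)\le3\gamma\bar r^2,\qquad
\dist(0,\partial\varphi(y))\le3r,
\]
and $\norm{x-T_t(x)}\le\gamma r$ for all $t\in(0,\gamma]$.
\end{lemma}

\begin{proof}
We have $(x-y)/\gamma-\nabla f(x)\in\partial g(y)$. Hence $\dist(0,\partial\varphi(y))\le(1+\gamma L_f)r\le3r$, and by convexity the right side of \eqref{eq:rbar} is at least $\bar\sigma r^2$. Smoothness of $f$ places $\varphi(x)-\varphi(y)$ between $\bar\sigma\bar r^2$ and $\bar\sigma\bar r^2+L_f\gamma^2r^2\le3\gamma\bar r^2$. Finally, let $d=\norm{x-T_t(x)}$. Monotonicity of $\partial g$ and the Cauchy--Schwarz inequality give $(d-\gamma r)(d/t-r)\le0$, which rules out $d>\gamma r$.
\end{proof}

\subsection{The model update and its properties}

Let $B$ be a self-adjoint model of a Hessian $A$, with error $E=A-B$. Two gradients at points differing by $p$ reveal the mismatch $w\approx Ep$. A secant method would correct $B$ along $p$. We instead measure $c\approx Eu$ along $u=w/\norm w$ and set
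\begin{equation}\label{eq:update}
B^+=B+cu^\top+uc^\top-\ip cu\,uu^\top.
\end{equation}
This is Powell's symmetric Broyden formula \cite{powell}. The idea of correcting along the mismatch comes from the adjoint Broyden method for smooth equations \cite{sgw,gsw}.

We measure the error at a resolution $\theta>0$ by the potential
\[
D_\theta(E)\coloneqq\prod_{j\ge1}\max\{1,s_j(E)/\theta\}=\max_{m\ge0}\theta^{-m}\pi_m(E),
\]
which lies in $[1,\infty)$ for compact $E$. Two standard facts about volumes are needed. The first is that $\vol$ is a seminorm in each argument, with
\[
\vol(w,x_1,\dots,x_m)=\norm w\vol(Px_1,\dots,Px_m)\le\norm w\vol(x_1,\dots,x_m),
\]
where $P$ is the orthogonal projector onto $w^\perp$. The second is the Weyl--Horn inequality \cite[Ch.~II, \S3]{gk},
\[
\vol(Ex_1,\dots,Ex_m)\le\pi_m(E)\vol(x_1,\dots,x_m),
\]
in which equality holds for the $m$ leading right singular vectors.

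\begin{lemma}[Volume contraction]\label{lem:volume}
Let $E$ be compact and $\theta>0$.
\begin{parts}
\item If $F$ has rank at most one, then $D_\theta(E+F)\le(1+\norm F/\theta)D_\theta(E)$.
\item Let $p,w\ne0$ satisfy $\norm{w-Ep}\le\delta\norm p$. Let $\eta=\norm w/\norm p$, and let $P$ project onto $w^\perp$. Then
\[
\max\{1,\eta/\theta\}\,D_\theta(PEP)\le(1+\delta/\theta)D_\theta(E).
\]
\end{parts}
\end{lemma}

\begin{proof}
It suffices to consider $m\le\dim\cH$.

(i) Let $m\ge1$. In the span of the $m$ leading right singular vectors of $E+F$, choose an orthonormal basis with $Fx_2=\dots=Fx_m=0$. Then
\[
\pi_m(E+F)=\vol(Ex_1+Fx_1,Ex_2,\dots,Ex_m)\le\pi_m(E)+\norm F\pi_{m-1}(E).
\]
Divide by $\theta^m$ and maximize over $m$.

(ii) Let $m\ge0$, and let $x_1,\dots,x_m$ be the leading right singular vectors of $PE$. Splitting $w=Ep+(w-Ep)$ gives
\[
\norm w\pi_m(PE)=\vol(w,Ex_1,\dots,Ex_m)\le\norm p\bigl(\pi_{m+1}(E)+\delta\pi_m(E)\bigr).
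\]
Division by $\theta^{m+1}\norm p$ yields $(\eta/\theta)D_\theta(PE)\le(1+\delta/\theta)D_\theta(E)$. The claim follows because $D_\theta(PEP)\le D_\theta(PE)\le D_\theta(E)$.
\end{proof}

\begin{corollary}\label{cor:update}
In Lemma~\ref{lem:volume}(ii), let $E=A-B$ be self-adjoint, $u=w/\norm w$ and $\norm{c-Eu}\le\delta$. Then $E^+=A-B^+$ satisfies $\norm{E^+}\le\norm E+2\delta$ and
\[
\max\{1,\eta/\theta\}\,D_\theta(E^+)\le(1+\delta/\theta)^3D_\theta(E).
\]
\end{corollary}

\begin{proof}
With $\zeta=c-Eu$, formula \eqref{eq:update} gives $E^+=PEP-\zeta u^\top-u(P\zeta)^\top$. Apply part (i) of the lemma twice and part (ii) once.
\end{proof}

Up to the noise $\delta$, a mismatch $\eta$ thus divides the potential by $\eta/\theta$, and it does so at all resolutions $\theta<\eta$ at once.

\section{Algorithm}

\subsection{Overview}

To exploit Corollary~\ref{cor:update}, we need a step whose contraction factor is proportional to the observed mismatch. Minimizing the model is not enough: near a nonisolated minimizer, an arbitrarily accurate model can be unbounded below.

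Algorithm~\ref{alg:inner} therefore runs PG steps on the model and monitors them. Under a Polyak--\L{}ojasiewicz inequality, a PG trajectory cannot travel much farther than its current residual divided by $\mu$. If the model trajectory does, then either the model is inaccurate along that stretch or the estimate $\alpha$ of $\mu$ is too large. This use of a failed guarantee as a certificate is in the spirit of \cite{guilty}.

\begin{algorithm}[ht]
\caption{Model descent}\label{alg:inner}
\textsc{Require:} $x$, $r$, $\bar r$ as in Lemma~\ref{lem:pg} with $r>0$; a self-adjoint $B$; $\alpha\in(0,1/\gamma]$; $\varepsilon>0$.\\
\textsc{Initialize:} $z_0=x$, $\rho_0=4\bar r$, $t=\min\{\gamma,1/\norm B\}$, and
\[
q(z)=f(x)+\ip{\nabla f(x)}{z-x}+\tfrac12\ip{B(z-x)}{z-x}.
\]
For $i=1,2,\dots$
\begin{enumerate}[itemsep=1pt]
\item Set $z_i=\prox_{tg}(z_{i-1}-t\nabla q(z_{i-1}))$ and $\rho_i=2\norm{z_i-z_{i-1}}/t$.
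\item If $\alpha\norm{z_i-z_j}>\rho_j$ for some $0\le j<i$, take the largest such $j$ and return $(z,\rho)=(z_j,\rho_j)$ together with $z'=z_i$.
\item If $\rho_i\le\sigma\varepsilon r$, return $(z,\rho)=(z_i,\rho_i)$.
\end{enumerate}
\end{algorithm}

Each $z_i$ with $i\ge1$ comes with the subgradient
\begin{equation}\label{eq:xi}
\xi_i=(z_{i-1}-z_i)/t-\nabla q(z_{i-1})\in\partial g(z_i),\qquad\text{and}\qquad\norm{\nabla q(z_i)+\xi_i}\le\rho_i.
\end{equation}
Algorithm~\ref{alg:main} turns the returned point into a direction and updates the model.

\begin{algorithm}[ht]
\caption{\PL{} with mismatch probing}\label{alg:main}
\textsc{Require:} $x^0\in\cH$; $\gamma\in(0,2/L_f)$; $\sigma\in(0,\bar\sigma)$; a bounded self-adjoint $B_0$.\\
\textsc{Initialize:} $\hat x^0=\prox_{\gamma g}(x^0)$ and $\lambda_0=1/\gamma$.\\
For $k=0,1,\dots$
\begin{enumerate}[itemsep=1pt]
\item Compute $\bar x^k$, $y^k=T_\gamma(\hat x^k)$, $r_k$ and $\bar r_k$. Stop if $r_k=0$. Set
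\[
\varepsilon_k=\min\{1/\gamma,\sqrt{\bar r_k}\},\qquad\alpha_k=\max\{\lambda_k,\varepsilon_k\}.
\]
\item Run Algorithm~\ref{alg:inner} on $(\hat x^k,r_k,\bar r_k,B_k,\alpha_k,\varepsilon_k)$.
\item If $z'$ was returned and $40\norm{\nabla f(z)-\nabla q(z)}<\rho$, call the iteration \emph{exceptional} and let $(v,v')=(z,z')$. Otherwise call it \emph{regular} and let $(v,v')=(\hat x^k,z)$. Set
\[
p=v'-v,\qquad w=\nabla f(v')-\nabla f(v)-B_kp,\qquad\eta_k=\norm w/\norm p.
\]
\item (\emph{Halving}) If the iteration is exceptional, $\alpha_k=\lambda_k$ and $\varphi(v)-\varphi(v')\ge\frac{\alpha_k}{20}\norm p^2$, set $\lambda_{k+1}=\lambda_k/2$. Otherwise set $\lambda_{k+1}=\lambda_k$.
\item (\emph{Probe}) If $w=0$, keep $B_{k+1}=B_k$. Otherwise obtain $B_{k+1}$ from \eqref{eq:update} with
\[
u=\frac w{\norm w},\qquad c=\frac{\nabla f(\hat x^k+\gamma r_ku)-\nabla f(\hat x^k)}{\gamma r_k}-B_ku.
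\]
\item If $\varphi(z)\le\varphi(\hat x^k)-\sigma\bar r_k^2$, \emph{accept} $z$ and let $\bar d^k=z+\gamma\xi-\bar x^k$, with $\xi\in\partial g(z)$ from \eqref{eq:xi}. Otherwise let $\bar d^k=0$. Set $\hat x^{k+1}=\prox_{\gamma g}(\bar x^k+\bar d^k)$.
\end{enumerate}
\end{algorithm}

\begin{remark}[Cost]\label{rem:cost}
Algorithm~\ref{alg:inner} makes no call to $f$ or $\nabla f$. An outer iteration needs at most four new gradients and three new values of $f$. A regular iteration that accepts $z$ needs at most two gradients and one value, like an iteration of \cite{lite} without backtracking. The stored operator $B_k-B_0$ has rank at most $2k$. Under the hypotheses of Theorem~\ref{thm:main}, iteration $k$ uses $O(\log(2+1/r_k))$ proximal steps and products with $B_k$; see Lemma~\ref{lem:count}.
\end{remark}

\subsection{Convergence analysis}

We begin with the properties that need only Assumption~\ref{ass:basic}. The \emph{points of iteration $k$} are $\hat x^k$, $y^k$, $z$ and, when defined, $z'$ and $\hat x^k+\gamma r_ku$. We write $\Phi=q+g$ for the model of $\varphi$.

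\begin{theorem}[Well-definedness]\label{thm:well}
In every iteration with $r_k>0$, Algorithm~\ref{alg:inner} terminates, $p\ne0$, and
\begin{equation}\label{eq:modeldec}
\Phi(v)-\Phi(v')\ge\tfrac{\alpha_k}{10}\norm p^2.
\end{equation}
Moreover, $\norm{\hat x^{k+1}-\hat x^k}\le4\bar r_k/\alpha_k$, and all points of iteration $k$ lie within $20\bar r_k/\alpha_k$ of $\hat x^k$.
\end{theorem}

\begin{proof}
Drop the index $k$ and let $d_i=\norm{z_i-z_{i-1}}$. Since $t\norm B\le1$, convexity of $g$ and \eqref{eq:xi} give
\begin{equation}\label{eq:innerdec}
\Phi(z_{i-1})-\Phi(z_i)\ge d_i^2/(2t).
\end{equation}
Suppose that the loop does not terminate. Then the test in its step~2 always fails, so $(z_i)$ is bounded. As $\Phi$ is bounded below on bounded sets, \eqref{eq:innerdec} gives $\rho_i\to0$, and step~3 stops the loop, a contradiction.

Next we claim that, for $j<i$,
\begin{equation}\label{eq:claim}
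\alpha\norm{z_i-z_l}\le\rho_l\ \text{ for all }j<l<i
\quad\Longrightarrow\quad
\Phi(z_j)-\Phi(z_i)\ge\tfrac\alpha{10}\norm{z_i-z_j}^2.
\end{equation}
Indeed, let $R_l=\norm{z_i-z_l}$. For $j<l\le i$ we have $R_l\le2d_l/(\alpha t)$. Since $\alpha t\le1$,
\[
R_{l-1}^2-R_l^2\le2R_ld_l+d_l^2\le\frac{5d_l^2}{\alpha t}\le\frac{10}\alpha\bigl(\Phi(z_{l-1})-\Phi(z_l)\bigr),
\]
and summation proves \eqref{eq:claim}.

In an exceptional iteration, \eqref{eq:claim} applies to $(z,z')$ by maximality of $j$, and $\alpha\norm p>\rho\ge0$. In a regular iteration, the returned index is positive, since $\nabla f(z_0)=\nabla q(z_0)$ and $\rho_0>0$. The test in step~2 failed when $z$ was generated, so \eqref{eq:claim} applies to $(x,z)$. Also $z\ne x$, because $x$ is not stationary and hence $\Phi(z)\le\Phi(z_1)<\Phi(x)$. This proves \eqref{eq:modeldec} and $p\ne0$.

Every inner iterate other than $z'$ lies within $\rho_0/\alpha=4\bar r/\alpha$ of $x$. By Lemma~\ref{lem:pg}, the points $y$, $z_1$ and $x+\gamma ru$ lie within $\gamma r\le\bar r/\alpha$ of $x$. In particular, $z'=z_i$ forces $i\ge2$. The inner PG mapping is $2$-Lipschitz, so $d_i\le2d_{i-1}\le16\bar r/\alpha$ and $\norm{z'-x}\le20\bar r/\alpha$. Finally, the next iterate is either $z$ or $y$.
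\end{proof}

\begin{theorem}[Global subsequential convergence]\label{thm:global}
The iterates satisfy
\begin{equation}\label{eq:descent}
\varphi(\hat x^{k+1})\le\min\{\varphi(z),\ \varphi(\hat x^k)-\sigma\bar r_k^2\}.
\end{equation}
Hence Algorithm~\ref{alg:main} is an instance of \PL{} with $\tau_k=1$ for all $k$. Moreover, $\sum_k\bar r_k^2<\infty$ and every cluster point is stationary.
\end{theorem}

\begin{proof}
If $z$ is accepted, then $\hat x^{k+1}=z$ and \eqref{eq:descent} is clear. Otherwise $\hat x^{k+1}=y^k$, and Lemma~\ref{lem:pg} gives $\varphi(y^k)\le\varphi(\hat x^k)-\sigma\bar r_k^2<\varphi(z)$. As $\bar r_k\ge r_k$, condition \eqref{eq:ls} holds. The remaining claims follow by summing \eqref{eq:descent} and by continuity of $T_\gamma$.
\end{proof}

From now on we assume that the algorithm does not stop. The rate analysis rests on the following hypothesis.

\begin{assumption}\label{ass:local}
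The sequence $(\hat x^k)$ has a cluster point $x^\star$, with value $\varphi_\star=\varphi(x^\star)$. There are an open ball $U$ centered at $x^\star$ (possibly $U=\cH$), a bounded self-adjoint operator $A$, and constants $\mu\in(0,1/\gamma]$, $M\ge0$, $\nu\in(0,\frac12]$ such that:
\begin{parts}
\item $0\le\varphi(x)-\varphi_\star\le\frac1{2\mu}\dist^2(0,\partial\varphi(x))$ for all $x\in U$;
\item for all $x,x'\in U$,
\[
\norm{\nabla f(x)-\nabla f(x')-A(x-x')}\le M\max\{\norm{x-x^\star},\norm{x'-x^\star}\}^\nu\norm{x-x'};
\]
\item $A-B_0$ is compact.
\end{parts}
\end{assumption}

Part (ii) holds with $A=\nabla^2f(x^\star)$ whenever $\nabla^2f$ is H\"older continuous on $U$. The exponent can always be lowered to $\nu\le\frac12$, since the left side is at most $2L_f\norm{x-x'}$. Part (iii) is automatic in $\R^n$; in Hilbert space it is the classical hypothesis for secant methods on smooth equations \cite{griewank}. Part (i) allows nonisolated minimizers and does not involve strict complementarity. For example, it holds at every solution of $\ell_1$-regularized logistic regression \cite{lipong}. In that case, with $B_0=0$ and data matrix $X$, one has $s_j(A-B_0)\le s_j(X)^2/4$.

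\begin{proposition}[Relation to the earlier hypotheses]\label{prop:weaker}
Let $\cH=\R^n$ and $\gamma<1/L_f$. Let $x^\star$ be a strong local minimizer at which \textup{(b)} holds and around which $\nabla^2f$ is Lipschitz continuous. Then parts \textup{(i)--(iii)} of Assumption~\ref{ass:local} hold at $x^\star$.
\end{proposition}

\begin{proof}
Only the upper bound in (i) needs proof. Consider the normal residual
\[
R(y)=\nabla f(\prox_{\gamma g}(y))+(y-\prox_{\gamma g}(y))/\gamma,
\]
which vanishes at $\bar x^\star=x^\star-\gamma\nabla f(x^\star)$. By \cite[Thm.~11 and Cor.~12]{lite}, $R$ is differentiable at $\bar x^\star$ with nonsingular Jacobian. Hence $\norm{y-\bar x^\star}\le C\norm{R(y)}$ near $\bar x^\star$.

For $\zeta\in\partial\varphi(x)$, the point $y=x+\gamma(\zeta-\nabla f(x))$ satisfies $\prox_{\gamma g}(y)=x$ and $R(y)=\zeta$. By nonexpansiveness, $\norm{x-x^\star}\le C\norm\zeta$ for $(x,\zeta)$ near $(x^\star,0)$. After shrinking the neighborhood of $x^\star$, this holds for all $\zeta\in\partial\varphi(x)$. Therefore
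\[
\varphi(x)-\varphi_\star\le\ip\zeta{x-x^\star}+\tfrac{L_f}2\norm{x-x^\star}^2\le\bigl(C+\tfrac{L_f}2C^2\bigr)\norm\zeta^2.\qedhere
\]
\end{proof}

We first show that the iterates are captured by $x^\star$, using the usual finite-length argument \cite{abs}. Write
\[
e_k\coloneqq\sqrt{\varphi(\hat x^k)-\varphi_\star},\qquad E_k\coloneqq A-B_k,\qquad N\coloneqq\Bigl\lceil\log_2\frac{11}{\gamma\mu}\Bigr\rceil.
\]

\begin{lemma}[Linear convergence]\label{lem:linear}
Under Assumptions~\ref{ass:basic} and \ref{ass:local}, there is $k_0$ such that the points of all iterations $k\ge k_0$ lie in $U$. Fix any such $k_0$, and set
\[
\lam\coloneqq\min\{\lambda_{k_0},\mu/22\},\qquad c_\star\coloneqq84/(\lam\mu\sigma^{3/2}).
\]
Then, for all $k\ge k_0$:
\begin{parts}
\item $\sqrt\sigma\,\bar r_k\le e_k$ and $e_{k+1}\le(1-\mu\sigma/16)e_k$;
\item $\sqrt{2\mu(\varphi(z)-\varphi_\star)}\le\rho+\norm{\nabla f(z)-\nabla q(z)}$;
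\item $\lambda_k\ge\lam$, and at most $N$ halvings occur from iteration $k_0$ on;
\item the points of iteration $k$ lie within $c_\star e_k$ of $x^\star$.
\end{parts}
\end{lemma}

\begin{proof}
Whenever $\hat x^k,y^k\in U$, Lemma~\ref{lem:pg} and $\gamma\le1/\mu$ give
\begin{equation}\label{eq:gap}
0\le\varphi(\hat x^k)-\varphi_\star\le3\gamma\bar r_k^2+\frac{9r_k^2}{2\mu}\le\frac{(4\bar r_k)^2}{2\mu}.
\end{equation}
Since $\bar r_k\to0$, this applies along a subsequence converging to $x^\star$. By monotonicity, $\varphi(\hat x^k)\downarrow\varphi_\star$. Now \eqref{eq:descent} gives $\sigma\bar r_k^2\le e_k^2-e_{k+1}^2$ for all $k$. Together with \eqref{eq:gap}, this proves (i) whenever $\hat x^k,y^k\in U$.

For large $k$ we have $\alpha_k\ge\sqrt{\bar r_k}$. By Theorem~\ref{thm:well}, the points of iteration $k$ then lie within $20\sigma^{-1/4}e_k^{1/2}$ of $\hat x^k$. Choose a large $k_0$ in the subsequence for which
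\[
\norm{\hat x^{k_0}-x^\star}+20\sigma^{-1/4}e_{k_0}^{1/2}\sum_{j\ge0}(1-\mu\sigma/16)^{j/2}
\]
is smaller than the radius of $U$. By induction, the points of all iterations $k\ge k_0$ lie in $U$. So a suitable $k_0$ exists, and (i) holds for any such index.

Claim (ii) follows from \eqref{eq:xi} and Assumption~\ref{ass:local}(i) if the returned index is positive, and from \eqref{eq:gap} if it is zero.

If iteration $k\ge k_0$ halves $\lambda_k$, it is exceptional with $\rho<\lambda_k\norm p$. By (ii),
\[
\frac{\lambda_k}{20}\norm p^2\le\varphi(z)-\varphi(z')\le\varphi(z)-\varphi_\star\le\Bigl(\frac{41}{40}\Bigr)^2\frac{\lambda_k^2\norm p^2}{2\mu}.
\]
Hence $\lambda_k>\mu/11$. Since $\lambda_{k_0}\le1/\gamma$, this proves (iii).

Finally, Theorem~\ref{thm:well}, (i) and (iii) give $\norm{\hat x^{j+1}-\hat x^j}\le4e_j/(\lam\sqrt\sigma)$ for $j\ge k_0$. So $(\hat x^k)$ is a Cauchy sequence with limit $x^\star$, and the points of iteration $k$ lie within $\bigl(20+\frac{64}{\mu\sigma}\bigr)e_k/(\lam\sqrt\sigma)$ of $x^\star$. As $\mu\sigma\le1$, this proves (iv).
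\end{proof}

The quantity
\[
\delta_k\coloneqq M(c_\star e_k)^\nu+\sigma^{-1/4}e_k^{1/2}\qquad(k\ge k_0)
\]
bounds both $\varepsilon_k$ and the nonlinearity of $\nabla f$. Precisely, for $x,x'$ in the convex hull of the points of iteration $k$,
\begin{equation}\label{eq:noise}
\norm{\nabla f(x)-\nabla f(x')-A(x-x')}\le\delta_k\norm{x-x'}.
\end{equation}
Lemma~\ref{lem:linear}(i) gives $\delta_{k+1}\le\exp(-\beta)\delta_k$ with $\beta=\nu\mu\sigma/16\le1$. For $b\ge0$ and $\Lambda=\log(1+b)$, comparison with an integral yields
\[
\sum_{j\ge0}\log\bigl(1+b\exp(-\beta j)\bigr)\le\Lambda+\frac1\beta\int_0^b\frac{\log(1+s)}s\,ds\le\frac{\Lambda(2+\Lambda)}\beta,
\]
where we used $\frac{\log(1+s)}s\le\frac{1+\log(1+s)}{1+s}$. Consequently, for all $\theta>0$,
\begin{equation}\label{eq:Gamma}
\prod_{j\ge k_0}\Bigl(1+\frac{\delta_j}\theta\Bigr)^4\le\Gamma(\theta)\coloneqq\exp\Bigl(\frac{64\Lambda_\theta(2+\Lambda_\theta)}{\nu\mu\sigma}\Bigr),\qquad
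\Lambda_\theta\coloneqq\log\Bigl(1+\frac{\delta_{k_0}}\theta\Bigr).
\end{equation}

The next lemma ties the progress of an iteration to its mismatch.

\begin{lemma}[One-step contraction]\label{lem:step}
Under Assumptions~\ref{ass:basic} and \ref{ass:local}, let $k\ge k_0$ be an iteration without halving. Then
\begin{equation}\label{eq:step}
e_{k+1}\le\frac{40(\eta_k+\delta_k)}{\lam}\,e_k.
\end{equation}
If in addition $\eta_k+\delta_k\le\lam/40$, then the iteration is regular and
\begin{equation}\label{eq:stepz}
\sqrt{\varphi(z)-\varphi_\star}\le\frac{41\eta_k\norm{z-\hat x^k}+\sigma\varepsilon_kr_k}{\sqrt{2\mu}}\le\frac{40(\eta_k+\delta_k)}{\lam}\,e_k.
\end{equation}
\end{lemma}

\begin{proof}
If $\eta_k+\delta_k>\lam/40$, then \eqref{eq:step} follows from $e_{k+1}\le e_k$. So suppose that $\eta_k+\delta_k\le\lam/40$. Then $\varepsilon_k\le\delta_k<\lambda_k$, and hence $\alpha_k=\lambda_k$.

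Let $h=f-q=\varphi-\Phi$. By \eqref{eq:noise}, $\norm{E_kp}\le(\eta_k+\delta_k)\norm p$. Applying \eqref{eq:noise} again,
\[
\norm{\nabla h(v+sp)-\nabla h(v)}\le s(\eta_k+2\delta_k)\norm p\qquad(0\le s\le1).
\]
Moreover, $\norm{\nabla h(v)}\le\alpha_k\norm p/40$: in a regular iteration $\nabla h(v)=0$, and in an exceptional one $40\norm{\nabla h(v)}<\rho<\alpha_k\norm p$. Integrating along $[v,v']$ and using \eqref{eq:modeldec}, we obtain
\begin{equation}\label{eq:truedec}
\varphi(v)-\varphi(v')\ge\Bigl(\frac{\alpha_k}{10}-\frac{\alpha_k}{40}-\frac{\eta_k}2-\delta_k\Bigr)\norm p^2\ge\frac{\alpha_k}{20}\norm p^2.
\end{equation}
An exceptional iteration would therefore halve $\lambda_k$, so the iteration is regular.

It follows that $p=z-\hat x^k$, $w=\nabla h(z)$ and $\rho\le\max\{40\norm w,\sigma\varepsilon_kr_k\}$. Lemma~\ref{lem:linear}(ii) now gives the first inequality in \eqref{eq:stepz}. For the second, \eqref{eq:truedec} and $\varphi(z)\ge\varphi_\star$ give $\norm p\le\sqrt{20/\lam}\,e_k$. Also $\sigma r_k\le\sqrt\sigma\,e_k\le e_k/\sqrt{\lam}$, because $\sigma\le\gamma\le1/\lam$. It remains to use $2\mu\ge44\lam$ and $41\sqrt{20/44}<40$. Finally, \eqref{eq:step} follows from \eqref{eq:stepz} and \eqref{eq:descent}.
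\end{proof}

Combining this contraction with the volume potential gives the main result.

\begin{theorem}[Superlinear convergence at the Krylov rate]\label{thm:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:local} hold, and let $\gamma\in(0,2/L_f)$.
\begin{parts}
\item Both $\hat x^k\to x^\star$ and $\varphi(\hat x^k)\to\varphi_\star$ Q-superlinearly. All but finitely many iterations are regular and accept $z$.
\item For every positive nonincreasing sequence with $a_j\ge s_j(E_{k_0})$ and every $k\ge1$,
\begin{equation}\label{eq:main}
\frac{\norm{\hat x^{k_0+N+k}-x^\star}}{c_\star}\le e_{k_0+N+k}\le e_{k_0}\,\Gamma(a_k)\prod_{j=1}^k\frac{40\,a_j}{\lam}.
\end{equation}
\end{parts}
If $U=\cH$, one can take $k_0=0$ and $\lam=\mu/22$, which gives \eqref{eq:headline}.
\end{theorem}

\begin{proof}
Fix $\theta>0$ and $k_0\le l\le K$. By \eqref{eq:noise}, Corollary~\ref{cor:update} applies with $\delta=\delta_j$ in each iteration $j\ge k_0$ with $w\ne0$, and its conclusion is trivial if $w=0$. Multiplying these inequalities and using $D_\theta(E_K)\ge1$ gives
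\begin{equation}\label{eq:budget}
\prod_{j=l}^{K-1}\max\{1,\eta_j/\theta\}\le D_\theta(E_l)\prod_{j=l}^{K-1}(1+\delta_j/\theta)^3.
\end{equation}

Let $\chi_j=\max\{1,\eta_j/\theta\}(1+\delta_j/\theta)$, so that $\chi_j\ge1$ and $\eta_j+\delta_j\le\theta\chi_j$. Iterations without halving satisfy $e_{j+1}\le(40\theta/\lam)\chi_je_j$ by \eqref{eq:step}. The others, at most $N$ in number, satisfy $e_{j+1}\le\chi_je_j$. If $K\ge l+N$ and $40\theta\le\lam$, we conclude that
\begin{equation}\label{eq:master}
e_K\le e_l\Bigl(\frac{40\theta}{\lam}\Bigr)^{K-l-N}D_\theta(E_l)\prod_{j=l}^{K-1}(1+\delta_j/\theta)^4.
\end{equation}
For $40\theta>\lam$ this holds as well, since $e_K\le e_l$. If no halving occurs from iteration $l$ on, $N$ can be replaced by $0$.

To prove (ii), take $l=k_0$, $K=k_0+N+k$ and $\theta=a_k$. Then $\theta^kD_\theta(E_{k_0})\le a_1\cdots a_k$, and \eqref{eq:main} follows from \eqref{eq:Gamma} and Lemma~\ref{lem:linear}(iv).

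To prove (i), note that the right side of \eqref{eq:budget} is bounded in $K$ by \eqref{eq:Gamma}. Thus $\limsup_k\eta_k\le\theta$ for every $\theta>0$, that is, $\eta_k\to0$. By Lemma~\ref{lem:step}, all late iterations are regular, $e_{k+1}=o(e_k)$, and $\varphi(z)-\varphi_\star=o(e_k^2)$. As in \cite[Thm.~10]{lite}, the inequality $\varphi(y^k)\ge\varphi_\star$ gives
\[
\varphi(\hat x^k)-\varphi(z)=(1-o(1))e_k^2\ge(1-o(1))\bar\sigma\bar r_k^2,
\]
so $z$ is eventually always accepted. The local minimizer $x^\star$ is a fixed point of the $3$-Lipschitz mapping $T_\gamma$, whence $r_k\le4\norm{\hat x^k-x^\star}/\gamma$. The first inequality in \eqref{eq:stepz} now yields
\[
\norm{\hat x^{k+1}-x^\star}\le c_\star e_{k+1}=o\bigl(\norm{\hat x^{k+1}-x^\star}+\norm{\hat x^k-x^\star}\bigr),
\]
and therefore $\norm{\hat x^{k+1}-x^\star}=o(\norm{\hat x^k-x^\star})$.
\end{proof}

For regularly decaying spectra, neither the first $k_0$ iterations nor the nonlinearity affects the leading behavior.

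\begin{corollary}[Rates from the initial Hessian error]\label{cor:rates}
Let Assumptions~\ref{ass:basic} and \ref{ass:local} hold. Let $(a_j)$ be positive and nonincreasing with $a_j\to0$ and $a_j\ge s_j(A-B_0)$, and put $\ell_j=\log(1/a_j)$.
\begin{parts}
\item If $\ell_k=O(\sqrt k)$, then $e_k\le C^ka_1\cdots a_k$. In particular, $s_j(A-B_0)=O(j^{-\kappa})$ gives $e_k\le(Ck^{-\kappa})^k$.
\item If $\ell_{2k}=O(\ell_k)$, then $e_k\le(a_1\cdots a_k)^{1-o(1)}$. In particular, $s_j(A-B_0)=O(\exp(-\kappa j))$ gives $e_k\le\exp(-(\kappa/2-o(1))k^2)$.
\item If $\cH=\R^n$, then $e_{k+n+m}=O(e_k^{1+\nu m})$ for every fixed $m\ge1$.
\end{parts}
\end{corollary}

\begin{proof}
Write $\omega_k=\log(1/e_k)$ and $\theta=\exp(-\ell)$, where $k$ is large and $0\le\ell\le\ell_k$. The operator $B_{k_0}-B_0$ is a sum of $2k_0$ operators of rank at most one. Lemma~\ref{lem:volume}(i) therefore gives
\[
\log D_\theta(E_{k_0})\le\sum_{j=1}^k\max\{0,\ell-\ell_j\}+O(1+\ell).
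\]
Inserting this into \eqref{eq:master}, we obtain, uniformly in $\ell$,
\begin{equation}\label{eq:log}
\omega_k\ge\sum_{j=1}^k\min\{\ell,\ell_j\}-4\sum_{j=k_0}^{k-1}\log(1+\delta_j/\theta)-O(k+\ell).
\end{equation}

(i) Take $\ell=\ell_k$. By \eqref{eq:Gamma}, the second sum is $O(1+\ell_k^2)=O(k)$.

(ii) Let $S_k=\ell_1+\dots+\ell_k$. The hypothesis provides $b>0$ with $S_k\ge bk\ell_k$ for large $k$. Fix $\vartheta\in(0,b/8)$ and take
\[
\ell=\min\{\ell_k,\nu\omega_{\lceil\vartheta k\rceil}\},
\]
which tends to infinity with $k$. The first sum in \eqref{eq:log} is at least $(\ell/\ell_k)S_k-O(1)$. Since $\delta_j\le Ce_j^\nu$, the terms of the second sum are at most $\ell+O(1)$ for $j<\vartheta k$, and are $O(1)$ for $j\ge\vartheta k$. Hence
\begin{equation}\label{eq:boot}
\omega_k\ge\bigl(1-4\vartheta/b-o(1)\bigr)\frac\ell{\ell_k}S_k\ge\frac b3\,k\min\{\ell_k,\nu\omega_{\lceil\vartheta k\rceil}\}
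\end{equation}
for large $k$.

We claim that $\omega_k=\Omega(k\min\{\ell_k,k^i\})$ for each integer $i\ge0$. For $i=0$ this is linear convergence. The step from $i$ to $i+1$ follows from \eqref{eq:boot}, because $\ell_{\lceil\vartheta k\rceil}=\Omega(\ell_k)$. The hypothesis also gives $\ell_k=O(k^i)$ for some $i$, so $\omega_k=\Omega(k\ell_k)$. Thus $\ell=\ell_k$ for large $k$, and \eqref{eq:boot} shows that $\liminf_k\omega_k/S_k\ge1-4\vartheta/b$. Now let $\vartheta\to0$.

(iii) By Corollary~\ref{cor:update} and $\sum_j\delta_j<\infty$, the norms $\norm{E_l}$ are bounded. Hence $D_\theta(E_l)\le(1+C/\theta)^n$. For $l$ beyond the last halving, use \eqref{eq:master} with $N=0$, $\theta=\delta_l$ and $K=l+n+m$. This gives $e_{l+n+m}=O(e_l\delta_l^m)=O(e_l^{1+\nu m})$.
\end{proof}

\begin{remark}[Comparison with known rates]
For any Schatten exponent $\mathsf p>0$, one has $s_j(E_0)\le\norm{E_0}_{\mathsf p}\,j^{-1/\mathsf p}$. When $U=\cH$, \eqref{eq:headline} therefore gives the dimension-free bound
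\[
e_{N+k}\le e_0\exp\bigl(O(1+\log^2k)\bigr)\Bigl(\frac{C_{\mathsf p}\norm{A-B_0}_{\mathsf p}}{\mu\,k^{1/\mathsf p}}\Bigr)^k,
\qquad C_{\mathsf p}=880\exp(1/\mathsf p),
\]
for all $\mathsf p$ at once. The Frobenius case $\mathsf p=2$ already doubles the exponent in the rates $(C/k)^{k/4}$ of \cite{jjm,wfo2}, and every $\mathsf p<2$ improves on the order $(C/k)^{k/2}$ of \cite{rn,wfo1}. In $\R^n$, Corollary~\ref{cor:rates}(iii) with $m=\lceil n/\log n\rceil$ gives R-order at least $1+(1-o(1))\frac{\log n}n$ as $n\to\infty$ with $\nu$ fixed. This agrees asymptotically with the order proved in \cite{gsw} for smooth equations with nonsingular Jacobian.
\end{remark}

\section{Optimality of the rate}

\subsection{A lower bound}

A \emph{query} returns $f(x)$ and $\nabla f(x)$ at one point $x$. We consider arbitrary deterministic methods, with unrestricted access to $g$. The proof below adapts the resisting oracle of Nemirovski and Yudin \cite{ny} to a prescribed spectrum.

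\begin{theorem}[Lower bound]\label{thm:lower}
Let $\dim\cH=\infty$ and $g=0$. Let $(a_j)$ be positive and nonincreasing, with $a_1\le\frac12$ and $a_j\to0$. For every deterministic method there is a quadratic $f$ with $s_j(\nabla^2f-\id)\le a_j$ for all $j$ and with minimizer $\norm{x^\star}\le2$, such that the output $\tilde x^k$ after $k$ queries satisfies
\[
\norm{\tilde x^k-x^\star}\ge2^{-k}a_2\cdots a_{k+1}\qquad\text{for all }k\ge1.
\]
For a single prescribed $k$, the same holds in $\R^n$ if $n\ge2k+2$.
\end{theorem}

\begin{proof}
Let $b_j=a_{j+1}/2$. For an orthonormal sequence $(u_j)$, define
\[
J=\sum_{j\ge1}b_j(u_ju_{j+1}^\top+u_{j+1}u_j^\top),\qquad f(x)=\tfrac12\ip{(\id-J)x}x-\ip{u_1}x.
\]
Then $J$ is compact and $\norm J\le2b_1\le a_1$. For $j\ge2$, its restriction to $\{u_1,\dots,u_{j-1}\}^\perp$ has norm at most $b_{j-1}+b_j\le a_j$. Hence $s_j(J)\le a_j$ for all $j$. The minimizer $x^\star=\sum_{i\ge0}J^iu_1$ has norm at most $2$. Every term of this series has nonnegative coordinates with respect to $(u_j)$, so
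\[
\ip{u_{k+1}}{x^\star}\ge\ip{u_{k+1}}{J^ku_1}=b_1\cdots b_k.
\]

We now choose the $u_j$ against the method. The first $k-1$ answers determine the query $x^k$ and the output $\tilde x^{k-1}$. Choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$, to $x^1,\dots,x^k$ and to $\tilde x^{k-1}$. Then $x^k\perp u_j$ for all $j\ge k$. So $f(x^k)$ and $\nabla f(x^k)$ depend only on $u_1,\dots,u_k$, and the construction is consistent. Since $\tilde x^k\perp u_{k+1}$, the bound follows.

For a single $k$, set $b_j=0$ for $j>k$ and make no further query. Each of $u_1,\dots,u_{k+1}$ then has to be orthogonal to at most $2k+1$ vectors.
\end{proof}

These strongly convex problems satisfy our assumptions with $U=\cH$, $M=0$ and $B_0=\id$. Under the conditions of Corollary~\ref{cor:rates}(i) or (ii), the lower bound equals $(a_1\cdots a_k)^{1+o(1)}$ after $k$ queries. Algorithm~\ref{alg:main} achieves $(a_1\cdots a_k)^{1-o(1)}$ with at most $2k+O(1)$ queries.

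\subsection{Removing the factor of two}

For polynomially decaying spectra, most probes are unnecessary. The \emph{lazy variant} of Algorithm~\ref{alg:main} skips the probe, keeping $B_{k+1}=B_k$, if $\eta_k=0$ or if more than $k/\log^2(k+2)$ earlier iterations $j$ have probed with $\lfloor\log\eta_j\rfloor=\lfloor\log\eta_k\rfloor$.

\begin{theorem}[Optimal leading constant]\label{thm:lazy}
Let Assumptions~\ref{ass:basic} and \ref{ass:local} hold for the lazy variant, and let $s_j(A-B_0)=O(j^{-\kappa})$ for some $\kappa>0$. Then Theorem~\ref{thm:main}\textup{(i)} remains valid. If $n_k$ denotes the number of queries in the first $k$ iterations, then
\[
\norm{\hat x^k-x^\star}\le n_k^{-(\kappa-o(1))n_k}.
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:well} and \ref{thm:global} and Lemmas~\ref{lem:linear} and \ref{lem:step} do not depend on how $B_k$ is updated. Inequality \eqref{eq:budget} holds with its left side restricted to the probing iterations. For $\theta\le1$, both $\log D_\theta(E_{k_0})$ and $\log\Gamma(\theta)$ are $O(\theta^{-1/\kappa})$. Applying \eqref{eq:budget} at resolution $\theta/2$ therefore gives
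\begin{equation}\label{eq:count}
\#\{j:\text{iteration $j$ probes and }\eta_j\ge\theta\}=O(1+\theta^{-1/\kappa})\qquad(\theta>0).
\end{equation}
If iteration $j$ skips the probe and $\eta_j>0$, then the count at $\theta=\eta_j/3$ exceeds $j/\log^2(j+2)$. Along the skipping iterations we thus have
\begin{equation}\label{eq:skip}
\eta_j=O\bigl((\log^2j/j)^\kappa\bigr).
\end{equation}
By \eqref{eq:count} and \eqref{eq:skip}, $\eta_j\to0$, and the proof of Theorem~\ref{thm:main}(i) applies unchanged. In particular, a late iteration makes two queries if it probes and one otherwise.

Fix $\kappa'\in(0,\kappa)$. Among the first $k$ iterations, discard the following.
\begin{itemize}[itemsep=1pt]
\item Those with $j<k/\log k$. For large $k$, the remaining ones are regular, accept $z$, and have $\delta_j\le k^{-2\kappa}$.
\item Those that probe with $\eta_j\ge k^{-2\kappa}$. Since $(\eta_j)$ is bounded, they involve $O(\log k)$ values of $\lfloor\log\eta_j\rfloor$. The skipping rule allows $O(k/\log^2k)$ probes for each value.
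\end{itemize}
Only $o(k)$ iterations are discarded. Each makes at most four queries and does not increase $e_j$. By \eqref{eq:step} and \eqref{eq:skip}, every other iteration either makes one query and multiplies $e_j$ by at most $k^{-\kappa'}$, or makes two queries and multiplies $e_j$ by at most $k^{-2\kappa'}$, provided $k$ is large. Hence
\[
e_k\le e_0\,k^{-\kappa'(n_k-o(k))}.
\]
Since $k\le n_k\le4k+1$ and $\kappa'<\kappa$ is arbitrary, Lemma~\ref{lem:linear}(iv) completes the proof.
\end{proof}

With $a_j=j^{-\kappa}/2$, Theorem~\ref{thm:lower} gives an error of at least $k^{-(\kappa+o(1))k}$ after $k$ queries. The two bounds match, which establishes \eqref{eq:complexity} as the exact asymptotic query complexity of this class.

\section{Conclusion}

Spending the second gradient of \PL{} along the model mismatch yields Q-superlinear convergence without strong minimality, differentiability of the proximal mapping, or an assumed Dennis--Mor\'e condition. The resulting rate is the product of singular values known from linear Krylov methods. Its query complexity is optimal up to a factor of two for regularly decaying spectra, and a lazy variant is asymptotically optimal for polynomial decay. We leave open whether the factor of two can also be removed for exponential decay. We have not optimized the constants or the number of proximal steps, and we have not tested the method numerically.

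\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{ass:basic} and \ref{ass:local}, the call to Algorithm~\ref{alg:inner} in iteration $k$ takes $O(\log(2+1/r_k))$ steps.
\end{lemma}

\begin{proof}
Suppose that the loop has not stopped after step $I\ge2$, and let $G_l=\Phi(z_l)-\Phi(z_I)$. For $1\le l\le I$ we have $\alpha\norm{z_I-z_l}\le\rho_l$. Convexity of $g$, \eqref{eq:xi} and $\alpha t\le1$ give
\[
G_l\le\rho_l\norm{z_I-z_l}+\frac1{2t}\norm{z_I-z_l}^2\le\frac{3\rho_l^2}{2t\alpha^2}.
\]
On the other hand, \eqref{eq:innerdec} reads $G_{l-1}-G_l\ge t\rho_l^2/8$. With $b=(t\alpha)^2/12$, it follows that $(1+b)G_l\le G_{l-1}$. Since $\rho_1\le2\gamma r/t$ by Lemma~\ref{lem:pg},
\[
(\sigma\varepsilon r)^2<\rho_I^2\le\frac8tG_{I-1}\le\frac{(1+b)^{2-I}}b\rho_1^2\le\frac{(1+b)^{2-I}}b\Bigl(\frac{2\gamma r}t\Bigr)^2.
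\]
By Lemma~\ref{lem:linear}(iii), $\alpha_k$ is bounded away from zero. By Corollary~\ref{cor:update} and $\sum_k\delta_k<\infty$, the norms $\norm{B_k}$ are bounded, so $t$ is bounded away from zero as well. Hence $I=O(\log(2+1/\varepsilon_k))$, and the claim follows from $\varepsilon_k\ge\min\{1/\gamma,\sqrt{r_k}\}$.
\end{proof}

\end{document}
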